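\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in,footskip=0.5in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\code}{\operatorname{code}}

\title{Uniform Approximation Bounds for Transformer Networks\\
with Attention Size Independent of the Sequence Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large a softmax Transformer must be to approximate H\"older maps on $n$ tokens of dimension $d$ in the $L^\infty$-norm. For smoothness $\gamma\in(0,1]$, Jiao, Lai, Sun, Wang and Yan reach accuracy of order $\varepsilon$ with embedding dimension $5d3^{dn}$, $3^{dn}$ heads, depth $2+2dn$ and feed-forward width of order $\varepsilon^{-dn/\gamma}$. First, we show that embedding dimension $70d$, $30d$ heads of size one, depth $6$ and width $C\varepsilon^{-dn/\gamma}/\log(1/\varepsilon)$ suffice, with $C$ depending only on $d$. Only two attention layers are used. Second, we obtain the same order of width in $\varepsilon$ for $1<\gamma<dn$, with the same embedding dimension and heads. The depth is then independent of $n$ if $\gamma\le2$ and logarithmic in $n$ otherwise. Finally, we give matching lower bounds. The embedding dimension and the number of heads are optimal up to absolute constants, a single attention layer would need size proportional to $dn$, and the width has optimal order when the weights are polynomially bounded, which we achieve with heads of size two.
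\end{abstract}

\section{Introduction}

A Transformer \cite{vaswani} processes a sequence whose length $n$ may far exceed its embedding dimension, its number of heads and its depth. It is therefore natural to ask for approximation guarantees in which these three quantities do not grow with $n$.

For the $L^p$-norm with $p<\infty$, such guarantees are known. Universality was proved in \cite{yun}, and \cite{kajitsuka} showed that one attention head is enough. Jiao, Lai, Sun, Wang and Yan \cite{jiao} made this quantitative: one head, embedding dimension $d$, depth two and feed-forward width $O(\varepsilon^{-dn/\gamma})$ approximate a $\gamma$-H\"older map on $[0,1]^{d\times n}$, $\gamma\le1$, to accuracy $O(\varepsilon)$. These constructions round the input to a grid. A continuous network cannot round correctly everywhere, so they fail on a small exceptional set.

Removing this set has so far been expensive. For $p=\infty$, \cite{jiao} runs $3^{dn}$ shifted copies of the network, following \cite{lu}. Lai and Sun \cite{lai} extended the result to all $\gamma>0$, again with $3^{dn}$ copies and with $n$ attention layers. More recent works \cite{gu,defeo,hong} let a Transformer simulate a feed-forward neural network (FNN) on the whole input. This avoids the exponential factor, but not the dependence on $n$. For example, the realization theorem of de Feo \cite{defeo} uses at least $n\lceil d/S\rceil$ heads of size $S$ in total, and that of Hong, Ko and Song \cite{hong} uses embedding dimension larger than $n$. Uniform universality with blocks of size independent of $n$ is known when the depth may grow without bound as the accuracy improves \cite{furuya,defeo}.

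We show that the best known fixed-depth rate for FNNs is attained uniformly without these costs. Our contributions are the following.

\begin{itemize}
\item For $\gamma\in(0,1]$, we obtain uniform approximation with embedding dimension $70d$, $30d$ heads of size one, depth $6$ and width $O(\varepsilon^{-dn/\gamma}/\log(1/\varepsilon))$. To our knowledge, this is the first uniform rate for standard Transformers in which the embedding dimension, the heads and the depth are all independent of $n$ and $\varepsilon$. It also uses fewer parameters than \cite{jiao,lai} by a factor of order $\log(1/\varepsilon)$.

\item We extend the rate to $1<\gamma<dn$. Only the depth changes. It remains independent of $\varepsilon$ and grows at most logarithmically in $n$.

\item We show that the embedding dimension and the number of heads have the least possible order, and that our two attention layers cannot be replaced by one. We also show that the width has optimal order among networks with polynomially bounded weights.
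\end{itemize}

\subsection{Organization}

Section \ref{sec:results} fixes the model and states the upper and lower bounds. Section \ref{sec:discussion} explains the construction, its debts to earlier work and its limitations. Section \ref{sec:proofs} contains the proofs.

\section{Summary of Results}\label{sec:results}

\textit{Notation}. Throughout, $d\ge1$, $n\ge2$, $\Omega=[0,1]^{d\times n}$ and $[n]=\{1,\dots,n\}$. The columns $X_{:,q}$ of a matrix $X$ are called tokens. We write $\sigma_R$ for the entrywise ReLU and $\sigma_S$ for the column-wise softmax. The $L^p$-norm of a matrix-valued function is the $L^p$-norm of its Frobenius norm $\|\cdot\|_F$, and $\|\cdot\|_\infty$ denotes the largest absolute entry. The word ``weights'' includes biases and positional encodings.

\subsection{Approximation Rates for H\"older Functions}

We use exactly the architecture of \cite{jiao}. The class $\cT(D,H,S,W,L)$ consists of the maps
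\[
\mathcal{E}_{out}\circ\mathcal{F}^{(FF)}_L\circ\mathcal{F}^{(SA)}_L\circ\cdots\circ\mathcal{F}^{(FF)}_1\circ\mathcal{F}^{(SA)}_1\circ\mathcal{E}_{in}:\R^{d\times n}\to\R^{d\times n}
\]
built from the following parts, each with its own real weights.

\textbf{Embedding and projection layer:} $\mathcal{E}_{in}(X)=E_{in}X+P$ and $\mathcal{E}_{out}(Z)=E_{out}Z$, where $E_{in}\in\R^{D\times d}$, $P\in\R^{D\times n}$ and $E_{out}\in\R^{d\times D}$.

\textbf{Self-attention layer:} With $W_h^{(V)},W_h^{(K)},W_h^{(Q)}\in\R^{S\times D}$ and $W_h^{(O)}\in\R^{D\times S}$,
\[
\mathcal{F}^{(SA)}(Z)=Z+\sum_{h=1}^H W_h^{(O)}\bigl(W_h^{(V)}Z\bigr)\,\sigma_S\Bigl[\bigl(W_h^{(K)}Z\bigr)^\top\bigl(W_h^{(Q)}Z\bigr)\Bigr].
\]
We call the layer \emph{active} if some $W_h^{(O)}$ is nonzero. An inactive layer is the identity.

\textbf{Feed-forward layer:} With $W^{(1)}\in\R^{W\times D}$ and $W^{(2)}\in\R^{D\times W}$, the layer $\mathcal{F}^{(FF)}$ applies to every column the same map
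\[
z\mapsto z+W^{(2)}\sigma_R\bigl[W^{(1)}z+b^{(1)}\bigr]+b^{(2)}.
\]
For fixed $D,H,S,L$, the number of parameters is of order $W$.

\begin{definition}[H\"older functions]
Let $\gamma>0$ and $k=\lceil\gamma\rceil-1$. The class $\cH^\gamma(\Omega,K_\cH)$ consists of the $f\in C^k(\Omega)$ with
\[
\max_{|\alpha|\le k}\|\partial^\alpha f\|_{L^\infty(\Omega)}+\max_{|\alpha|=k}\ \sup_{X\ne Y}\frac{|\partial^\alpha f(X)-\partial^\alpha f(Y)|}{\|X-Y\|_F^{\gamma-k}}\le K_\cH .
\]
For $F:\Omega\to\R^{d\times n}$, we write $F\in\cH^\gamma(\Omega,K_\cH)$ if every entry of $F$ lies in this class.
\end{definition}

Our main result is the following. It and its extension are proved in Section \ref{sec:upper}.

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $d$, with the following property. Let $n\ge2$, $\gamma\in(0,1]$, $F\in\cH^\gamma(\Omega,K_\cH)$ and $\varepsilon\in(0,1/2]$. Then some network
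\[
\cN\in\cT\Bigl(D=70d,\ H=30d,\ S=1,\ W=\Bigl\lceil\frac{C\,\varepsilon^{-dn/\gamma}}{\log(1/\varepsilon)}\Bigr\rceil,\ L=6\Bigr)
\]
with at most two active attention layers satisfies
\[
\|\cN-F\|_{L^p(\Omega)}\le C\,n\,K_\cH\,\varepsilon\qquad\text{for all }p\in[1,\infty].
\]
If $S=2$ is allowed, all weights can be taken at most $\varepsilon^{-a}$ in absolute value, where $a$ depends only on $d,n,\gamma,K_\cH$.
\end{theorem}

\begin{theorem}\label{thm:smooth}
Let $1<\gamma<dn$, $F\in\cH^\gamma(\Omega,K_\cH)$ and $\varepsilon\in(0,1/2]$. Then some $\cN\in\cT(70d,30d,1,W,L)$ with at most two active attention layers satisfies $\|\cN-F\|_{L^\infty(\Omega)}\le CK_\cH\varepsilon$, for either of the following choices:
\begin{enumerate}
\item $W=\lceil C\varepsilon^{-dn/\gamma}/\log(1/\varepsilon)\rceil$ and $L=\lceil C_\gamma\log(2d\,n^{\lceil\gamma\rceil-2})\rceil$;
\item $W=\lceil C\varepsilon^{-(1+\eta)dn/\gamma}\rceil$ and $L=\lceil C_\gamma\log(2/\eta)\rceil$, for any $\eta\in(0,1)$.
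\end{enumerate}
Here $C_\gamma$ depends only on $\gamma$, and $C$ depends only on $d,n,\gamma$ and, in the second case, $\eta$. If $S=2$ is allowed, the weights can be taken polynomially bounded in $1/\varepsilon$.
\end{theorem}

We add three remarks. First, in Theorem \ref{thm:main} the length $n$ enters $(D,H,S,W,L)$ only through the exponent $dn/\gamma$. In particular, the factor $3^{dn}$ has not been moved into the width or into the error. For comparison, \cite[Theorem 1]{jiao} has $W=5n3^{dn}\lceil\varepsilon^{-dn/\gamma}\rceil$ and error $4(dn)^2K_\cH\varepsilon$ when $p=\infty$. See Table \ref{tab}.

Second, the depth in the first case of Theorem \ref{thm:smooth} does not depend on $n$ when $\gamma\le2$. For larger $\gamma$, one may choose between depth logarithmic in $n$ and an arbitrarily small loss in the exponent.

Third, heads can be exchanged for depth. In our construction no head writes to a coordinate that a head of the same layer reads, so the heads may be spread over consecutive layers. Theorem \ref{thm:main} therefore holds for every $H\ge1$ with $L=4+2\lceil30d/H\rceil$ and $2\lceil 30d/H\rceil$ active layers. For instance, one head of size one and depth $60d+4$ suffice for every $n$.

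\begin{table}[t]
\caption{Uniform approximation by softmax Transformers. In the last column we omit factors independent of $\varepsilon$.}
\label{tab}
\centering\small
\begin{tabular}{lccccc}
\toprule
Reference & Smoothness & $D$ & $H$ & Depth & $W$\\
\midrule
\cite{jiao} & $\gamma\le1$ & $5d3^{dn}$ & $3^{dn}$ & $2+2dn$ & $\varepsilon^{-dn/\gamma}$\\[2pt]
\cite{lai} & $\gamma>0$ & $\ge dn3^{dn}$ & $\ge d3^{dn}$ & $\ge n$, $O(\log\frac1\varepsilon)$ & $\varepsilon^{-dn/\gamma}$\\
\midrule
Theorem \ref{thm:main} & $\gamma\le1$ & $70d$ & $30d$ & $6$ & $\varepsilon^{-dn/\gamma}/\log\frac1\varepsilon$\\[2pt]
Theorem \ref{thm:smooth} & $1<\gamma<dn$ & $70d$ & $30d$ & $O_\gamma(\log(dn))$ & $\varepsilon^{-dn/\gamma}/\log\frac1\varepsilon$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Lower Bounds}

The next theorem, proved in Section \ref{sec:lower}, shows in what sense these sizes are optimal. Its first two parts place no restriction on the width or on the weights.

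\begin{theorem}\label{thm:lower}
For every $\gamma>0$ there is $\varepsilon_0=\varepsilon_0(d,n,\gamma)>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. Let $\mathcal{C}\subseteq\cT(D,H,S,W,L)$ consist of networks with at most $L_{att}$ active attention layers. Suppose that every $F\in\cH^\gamma(\Omega,1)$ is within $\varepsilon$ of a member of $\mathcal{C}$ in $L^\infty(\Omega)$. Then:
\begin{enumerate}
\item $D\ge d$ and $L_{att}HS\ge d$.
\item If $L_{att}=1$, then $H(S+1)\ge d(n-2)$.
\item If all weights in $\mathcal{C}$ are at most $\varepsilon^{-a}$ in absolute value, then $W\ge c\,\varepsilon^{-dn/\gamma}/\log(1/\varepsilon)$, where $c>0$ depends only on $d,n,\gamma,a,D,H,S,L$.
\end{enumerate}
\end{theorem}

Thus, for $n\ge3$, uniform approximation with one attention layer requires $HS$ of order $dn$. With two attention layers, $HS$ of order $d$ is necessary and sufficient, even at the optimal rate. No such transition occurs for $p<\infty$, where one head of size one suffices \cite{kajitsuka,jiao}.

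\section{Discussions and Related Works}\label{sec:discussion}

\textbf{Avoiding the exceptional set.} In \cite{jiao,lai}, each token keeps enough differently rounded copies of the input to recover from rounding failures by itself. We allow tokens to fail. The first attention layer gives each token its own rounding of the entire sequence, packed into $O(d)$ numbers, together with a count of the failures at earlier positions. The total number of failures is at most $dn$. From its count, a successful token determines a few output columns for which it is responsible. Every column is covered, although the assignment changes with the input. The second attention layer delivers the computed columns to their positions.

Several ingredients are classical. Staggered grids, most of which are valid at any given point, go back to Kolmogorov \cite{kolmogorov}. We keep the dependence on $d$ linear with a real Reed--Solomon code \cite{reed}. Allocating work by prefix sums is standard in parallel computing \cite{blelloch}, and attention was used to route discrete messages in \cite{sanford}. Here these operations have to be made continuous in the input and carried out by heads of size one.

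\textbf{The rate in $\varepsilon$.} The logarithmic gain is known for ReLU FNNs of fixed depth \cite{yarotsky,shen}, and simulation results can carry it over to Transformers whose size depends on $n$. We obtain it from Yarotsky's idea of storing each local pattern only once \cite{yarotsky}. Taylor polynomials on grids of different scales appear in \cite{yz}. In Theorem \ref{thm:smooth} a token has no room for the Taylor coefficients, so we split each polynomial into a bounded number of lookup tables. Other recent rates for Transformers let the depth \cite{he} or the number of latent tokens \cite{shi} grow with $1/\varepsilon$.

\textbf{Lower bounds.} Theorem \ref{thm:lower} uses known methods and serves to calibrate the upper bounds. Its second part is the attention counterpart of the latent-dimension bounds for Deep Sets in \cite{wagstaff,syed}; see \cite{yu} for other limitations of one attention layer. Its third part is the entropy argument of \cite{kt}.

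\textbf{Limitations.} We have not optimized the numbers $70$, $30$ and $6$, and our constant $C$ in Theorem \ref{thm:main} grows at least exponentially with $d$. With $S=1$, some of our weights are exponential in a power of $1/\varepsilon$. We do not prove that the width is optimal for unrestricted weights, nor that the term $\log n$ in Theorem \ref{thm:smooth} is needed when $\gamma>2$. The construction uses unmasked attention.

\section{Proofs}\label{sec:proofs}

We use the following conventions.
\begin{enumerate}
\item A \emph{shallow network} is a ReLU network with one hidden layer. It can output an affine functional of its input with two neurons. It can apply to such a functional a continuous piecewise linear function, possibly vector-valued, that has $r$ breakpoints and is constant on both unbounded pieces, with $r$ neurons.
\item For a compact interval $J$, the ramp $h_J$ is $0$ to the left of the middle third of $J$, is $1$ to the right of it, and is linear on it. The trapezoid $\chi_J$ is $1$ on the middle third, $0$ outside $J$, and linear on the other two thirds. Both are continuous, and
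\begin{equation}\label{eq:flag}
\chi_J(u)<1\quad\Longrightarrow\quad h_J(u)\in\{0,1\}.
\end{equation}
\end{enumerate}

The first lemma provides a lookup table that can be switched off when its index is unreliable.

\begin{lemma}\label{lem:gate}
For every vector-valued function $g$ on $\{0,\dots,N-1\}$, there is a shallow network $\Gamma_g$ with $4N$ neurons such that $\Gamma_g(t,0)=0$ for all $t\in\R$, and $\Gamma_g(t,w)=w\,g(t)$ for all $t\in\{0,\dots,N-1\}$ and $w\in[0,1]$.
\end{lemma}

\begin{proof}
The function $G(t)=2\sum_{x=0}^{N-1}g(x)(\sigma_R[t-x]-\sigma_R[t-x-\frac12])$ has slope $2g(x)$ on $[x,x+\frac12]$. Take $\Gamma_g(t,w)=G(t+w/2)-G(t)$.
\end{proof}

It is convenient to describe our networks in an idealized form. Each token $q$ holds a state vector, initially $X_{:,q}$. A \emph{local layer} replaces the state $z$ of token $q$ by $\psi(z)+\psi_q(z)$, where $\psi,\psi_1,\dots,\psi_n$ are shallow networks. Its \emph{size} is their total number of neurons. It is \emph{shared} if all $\psi_q$ vanish, and \emph{unshared} if $\psi$ vanishes.

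A local layer may be followed by a \emph{round}. In that case each output coordinate $v$ of the layer is called a \emph{channel}. A channel comes with an affine functional $u$ of the input of the layer and with finitely many disjoint compact intervals, each labelled by an element of $[n]$. Write $v_p,u_p$ for the values at token $p$. We require, for every $X\in\Omega$, that $u_p$ lies in one of the intervals whenever $v_p\neq0$. The label of that interval is the \emph{address} $\theta(p)$. A \emph{read} of the channel gives every token $q$ the number
\begin{equation}\label{eq:read}
\sum_{p:\,v_p\ne0}v_p\,\ind{\theta(p)\le\rho},
\end{equation}
where either $\rho=q$ for all $q$ or $\rho=q-1$ for all $q$. The state after the round is a list of reads. The labelled intervals of all channels are counted in the size of the layer.

\begin{definition}[Protocol]
A protocol of length $L\ge4$ and size $U$ is a sequence of $L$ local layers of size at most $U$, with rounds after layers $1$ and $L-1$, subject to the following conditions. Layers $2$ and $L$ are unshared. Each round has at most $12d$ channels and $15d$ reads. All states have dimension at most $60d$, and the final states have dimension $d$.
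\end{definition}

\begin{proposition}\label{prop:sim}
Let $\Phi:\Omega\to\R^{d\times n}$ be computed by a protocol of length $L$ and size $U$, and let $\delta\in(0,1)$. Then some $\cN\in\cT(70d,30d,1,12U+n+140d,L)$ with at most two active attention layers satisfies $\|\cN(X)-\Phi(X)\|_\infty\le\delta$ on $\Omega$.

Suppose also that $B\ge2$ bounds $U$, the absolute values of the weights and interval endpoints of the protocol, and the reciprocals of the gaps between the intervals of each channel. Then, with $S=2$, the weights of $\cN$ can be bounded by $(B/\delta)^{a}$, where $a=a(d,n,L)$.
\end{proposition}

\begin{proof}
\textbf{Step 1:} We approximate one round. Let $M\ge2$. For a given channel, let $\lambda(u)$ equal $-M^{2\theta-1}$ on each interval with label $\theta$, be linear between consecutive intervals, and be constant beyond them. (If there is no interval, put $\lambda=-1$.) Then $\lambda<0$ everywhere.

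Each read is computed by two heads, and each head has an \emph{anchor} token. The first has anchor $1$ and values $v_p\ind{p\ne1}$. The second has anchor $2$ and values $v_p\ind{p=1}$. In both heads the value at the anchor is zero, and the two values at $p$ add up to $v_p$. The key is $M^{2n+1}$ at the anchor and $\lambda(u_p)$ at every other token $p$. The query of token $q$ is $M^{-2\rho}$.

A token $p$ with nonzero value has score $-M^{2(\theta(p)-\rho)-1}$. This lies in $[-1/M,0)$ if $\theta(p)\le\rho$, and is at most $-M$ otherwise. Its exponential is therefore within $1/M$ of $\ind{\theta(p)\le\rho}$. All tokens other than the anchor have negative scores. The exponential of the anchor's score is a number $E_\rho\ge M$ that does not depend on $X$. Hence both softmax denominators lie in $[E_\rho,E_\rho+n]$. It follows that $E_\rho$ times the sum of the two heads differs from \eqref{eq:read} by at most
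\begin{equation}\label{eq:readerror}
\frac{n+1}{M}\sum_p|v_p|.
\end{equation}
The two heads write to a coordinate that was zero before. The next local layer is unshared, so it absorbs the factor $E_\rho$ without any change in size.

When $S=2$, we instead use the key $(0,\log M)$ at the anchor, the keys $(\lambda(u_p),0)$ elsewhere, and the query $(M^{-2\rho},1)$. Then \eqref{eq:readerror} holds with $E_\rho=M$.

The local layer before the round can output all values, keys and queries with size at most $6U$. Indeed, the values require one extra copy of the neurons of $\psi$ inside $\psi_1$. The keys require two shared neurons per interval, and copies of these inside $\psi_1$ and $\psi_2$. The remaining quantities are output biases of the $\psi_q$. We use four coordinates per channel, one per read, two for the queries, and three more if $S=2$. With one further coordinate reserved for Step 3, the total is at most $63d+6\le70d$. There are at most $30d$ heads.

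\textbf{Step 2:} We control the propagation of errors. Let $\Phi_l$ be the $l$-th local layer together with its round, if it has one, and let $\widetilde\Phi_l$ be its approximation from Step 1. Thus $\widetilde\Phi_l=\Phi_l$ unless $l\in\{1,L-1\}$. Each $\widetilde\Phi_l$ is defined everywhere and is Lipschitz on bounded sets. With $\Psi_l=\widetilde\Phi_L\circ\cdots\circ\widetilde\Phi_{l+1}$, we have on $\Omega$
\[
\widetilde\Phi_L\circ\cdots\circ\widetilde\Phi_1-\Phi
=\sum_{l\in\{1,L-1\}}\bigl(\Psi_l\circ\widetilde\Phi_l-\Psi_l\circ\Phi_l\bigr)\circ\Phi_{l-1}\circ\cdots\circ\Phi_1 .
\]
In each term, $\widetilde\Phi_l$ is compared with $\Phi_l$ only on exact states of the protocol. These form a bounded set on which \eqref{eq:readerror} holds. Choose $M$ for the second round so that the term $l=L-1$ is at most $\delta/2$. This fixes $\Psi_1$. Then choose $M$ for the first round so that the term $l=1$ is at most $\delta/2$.

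\textbf{Step 3:} We turn local layers into feed-forward layers. The positional encoding stores $q$ in the reserved coordinate, which is never changed. Consider a neuron $\sigma_R[u(z)]$ of $\psi_p$. If $R>2|u(z)|$ for all states $z$ that occur at this layer for $X\in\Omega$, then
\[
\sigma_R[u(z)+R(q-p)]-\sigma_R\bigl[u(z)+R(q-p-\tfrac12)\bigr]=\ind{q=p}\,\sigma_R[u(z)]+\tfrac R2\ind{q>p}.
\]
The unwanted last terms and the output biases of the $\psi_q$ depend only on $q$. They are handled together by $n$ neurons. At most $2D$ neurons cancel the skip connection in the other coordinates. The width is thus at most $12U+n+140d$.

Finally, let $S=2$. The softmax is bounded and Lipschitz. So, on a ball, the output norm and the Lipschitz constant of each layer are bounded by a polynomial in the radius, the size and the weight bound. The two values of $M$, and then the numbers $R$, can therefore be chosen polynomial in $B/\delta$. All weights are then polynomial in $B/\delta$.
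\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:smooth}}\label{sec:upper}

Put $m=3d$ and
\[
a_i=\frac{(1,i,\dots,i^{d-1})^\top}{d\,m^{d-1}},\qquad i\in[m].
\]
Then $a_i^\top x\in[0,1]$ for $x\in[0,1]^d$, and any $d$ of the $a_i$ are linearly independent. For $G\subseteq[m]$ with $|G|\ge d$, let $A_G$ be the matrix whose rows are the $a_i^\top$ for the $d$ smallest $i\in G$, in increasing order. Let $\kappa=\kappa(d)\ge1$ bound the spectral norms of all $A_G^{-1}$.

Let $K\ge2$ be an integer. For $j\in[n]$, $G\subseteq[m]$ and $Y\in\{0,\dots,K-1\}^{d\times n}$, define
\[
\code(j,G,Y)=\sum_{l=1}^d\sum_{p=1}^nY_{l,p}K^{(l-1)n+p-1}+K^{dn}\bigl(\langle G\rangle+2^m(j-1)\bigr),\qquad\langle G\rangle=\sum_{i\in G}2^{i-1}.
\]
This is a bijection onto $\{0,\dots,n2^mK^{dn}-1\}$. We call $\code(j,G,Y)$ an \emph{accurate $j$-code for $X$} if $|G|\ge d$ and
\begin{equation}\label{eq:accurate}
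\bigl\|A_G^{-1}Y/K-X\bigr\|_F\le2\kappa\sqrt{dn}/K .
\end{equation}
Let $I_j=[j-\frac14,j+\frac94]$. The intervals $I_j$ with $j$ in one residue class modulo $3$ are disjoint.

The next proposition is the core of the construction. It holds at every input, with no exceptional set.

\begin{proposition}\label{prop:encode}
One can choose the first three layers and the first round of a protocol, of size at most $C(d)n^2K$, so that afterwards each token holds a number $s$ and pairs $(w_{c,r},T_{c,r})\in[0,1]\times\R$, for $c\in[m+1]$ and $r\in\{0,1,2\}$, with the following properties for every $X\in\Omega$.
\begin{enumerate}
\item If $w_{c,r}>0$, then $s\in I_j$ for some $j\in[n]$ with $j\equiv r\pmod3$, and $T_{c,r}$ is an accurate $j$-code for $X$.
\item For every $j\in[n]$, some token has $s\in I_j$ and $w_{c,r}=1$ for some $c$, where $r\equiv j\pmod 3$.
\end{enumerate}
\end{proposition}

\begin{proof}
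\textbf{Step 1:} We place the rounding thresholds in general position. Choose $b_1,\dots,b_m\in(0,\frac12)$ such that $1,b_1,\dots,b_m$ are linearly independent over $\mathbb{Q}$. There is $\tau=\tau(d)\in(0,\frac12)$ such that
\begin{equation}\label{eq:generic}
\#\bigl\{i\in[m]:a_i^\top x\in\Z+b_i+[0,\tau]\bigr\}\le d\qquad\text{for all }x\in\R^d .
\end{equation}
To see this, fix for each set of $d+1$ indices a nontrivial integer relation $\sum c_ia_i=0$ among the corresponding vectors. If all these indices were counted in \eqref{eq:generic}, then $\sum c_ib_i$ would be within $\tau\sum|c_i|$ of an integer. Since $\sum c_ib_i\notin\Z$, this is impossible for small $\tau$.

\textbf{Step 2:} We define a different rounding for each receiving token. Fix $i\in[m]$. In each window $[l+b_i,l+b_i+\tau]$, $l\in[K-1]$, place $n$ compact intervals of length $\tau/(2n)$, separated by gaps of the same length. Label them $n,n-1,\dots,1$ from left to right. List the intervals of all windows from left to right as $J_1,\dots,J_{n(K-1)}$. Then $J_\nu$ lies in window $l_\nu=\lceil\nu/n\rceil$ and has label $\theta_\nu=nl_\nu+1-\nu$. For $q\in[n]$ and $u\in[0,K]$, set
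\[
\zeta_{i,q}(u)=\sum_{\nu:\,\theta_\nu=q}h_{J_\nu}(u),\qquad\varphi_{i,q}(u)=\sum_{\nu:\,\theta_\nu=q}\chi_{J_\nu}(u).
\]
The first sum has one term for each window $l$, which is $0$ for $u\le l$ and $1$ for $u\ge l+1$. Together with \eqref{eq:flag}, this gives
\begin{equation}\label{eq:round}
0\le\zeta_{i,q}(u)\le K-1,\qquad|\zeta_{i,q}(u)-u|\le2,\qquad\varphi_{i,q}(u)<1\Rightarrow\zeta_{i,q}(u)\in\Z .
\end{equation}
With $u_{i,p}=Ka_i^\top X_{:,p}$, define
\[
t_{i,q}=\sum_{p=1}^nK^{p-1}\zeta_{i,q}(u_{i,p}),\qquad
e_{i,q}=\sum_{p=1}^n\varphi_{i,q}(u_{i,p}),\qquad
\bar e_q=\sum_{i=1}^me_{i,q},\qquad
s_q=2q-\frac1d\sum_{q'\le q}\bar e_{q'} .
\]
We always have $0\le t_{i,q}<K^n$. If $e_{i,q}<1$, then $t_{i,q}$ is an integer whose base-$K$ digits are the $\zeta_{i,q}(u_{i,p})$. Moreover, $\sum_q\varphi_{i,q}$ is at most $1$ and vanishes outside the windows. Applying \eqref{eq:generic} to each $KX_{:,p}$ therefore yields
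\begin{equation}\label{eq:budget}
\sum_{q=1}^n\bar e_q\le dn .
\end{equation}

\textbf{Step 3:} We deliver these quantities in one round, using four channels and five reads for each $i$. All four channels use the functional $u=u_{i,p}$.

The first channel has value $\sum_\nu\chi_{J_\nu}(u)$ and the intervals $J_\nu$ with labels $\theta_\nu$. Its two reads are $\sum_{q'\le q}e_{i,q'}$ and $\sum_{q'\le q-1}e_{i,q'}$.

For $t_{i,q}$, write $h_\nu=h_{J_\nu}$, and put $h_0=1$, $h_{n(K-1)+1}=0$, $l_0=0$ and $\theta_0=1$. The number of $\nu'\in\{1,\dots,\nu\}$ with $\theta_{\nu'}=q$ is $l_\nu-1+\ind{\theta_\nu\le q}$. Summation by parts gives
\begin{equation}\label{eq:parts}
\zeta_{i,q}=\sum_{\nu=0}^{n(K-1)}(h_\nu-h_{\nu+1})(l_\nu-1)+\sum_{\nu=0}^{n(K-1)}(h_\nu-h_{\nu+1})\ind{\theta_\nu\le q}.
\end{equation}
The second channel carries $K^{p-1}$ times the first sum, with the single interval $[0,K]$ labelled $1$. On $[0,K]$, the function $h_\nu-h_{\nu+1}$ vanishes outside the interval $J'_\nu$ that runs from the left end of the middle third of $J_\nu$ to the right end of the middle third of $J_{\nu+1}$. Here $J'_0$ starts at $0$ and $J'_{n(K-1)}$ ends at $K$. The $J'_\nu$ with $\nu$ of equal parity are disjoint. The third channel carries $K^{p-1}\sum_{\nu\text{ even}}(h_\nu-h_{\nu+1})(u)$, with the intervals $J'_\nu$, $\nu$ even, labelled $\theta_\nu$. The fourth does the same for odd $\nu$. By \eqref{eq:parts}, the reads of these three channels with $\rho=q$ add up to $t_{i,q}$.

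In total there are $12d$ channels and $15d$ reads, and layer $1$ has size $O(dn^2K)$. At token $q$, the numbers $t_{i,q},e_{i,q},\bar e_q,s_q$ are affine functions of the reads. We drop the index $q$ in the next step.

\textbf{Step 4:} Each token selects reliable indices $i$. Fix disjoint compact intervals $Q_1,\dots,Q_{m+1}$ of positive length in $(1-\frac1{4d+2},1)$. For $r\in\{0,1,2\}$, choose piecewise linear functions $\pi_r:\R\to[0,1]$ and $j_r:\R\to\R$ with $O(n)$ breakpoints as follows. For each $j\in[n]$ with $j\equiv r\pmod 3$, we have $\pi_r=1$ on $[j,j+2]$ and $j_r=j$ on $I_j$. Outside these $I_j$, we have $\pi_r=0$. Layer $2$ outputs $s$, all $t_i$, all $\pi_r(s)$ and $j_r(s)$, the number $\sigma_R[\bar e-2d]$, and
\[
g_c=\sum_{i=1}^m2^{i-1}\bigl(1-h_{Q_c}(e_i)\bigr),\qquad\mu_c=\sum_{i=1}^m\chi_{Q_c}(e_i),\qquad c\in[m+1].
\]
As an unshared layer it has size $O(n(m^2+n))$.

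For $G\subseteq[m]$, put $\alpha_i(\langle G\rangle)=K^{ln}$ if $i$ is the $l$-th smallest element of $G$ for some $l\le d$, and $\alpha_i(\langle G\rangle)=0$ otherwise. Layer $3$ is shared and has size $O(m^22^m)$. It outputs $s$ and
\begin{align*}
w_{c,r}&=\sigma_R\bigl[\pi_r(s)-\mu_c-2\sigma_R[\bar e-2d]\bigr],\\
T_{c,r}&=\sum_{i=1}^m\Gamma_{\alpha_i}(g_c,K^{-n}t_i)+K^{dn}\bigl(g_c+2^m(j_r(s)-1)\bigr).
\end{align*}
The states after layers $2$ and $3$ have dimensions $9d+10$ and $18d+7$.

\textbf{Step 5:} We verify the two properties. Suppose that $w_{c,r}>0$ at token $q$. Then $\pi_r(s)>0$, $\mu_c<1$ and $\bar e<2d+\frac12$. The first inequality gives $s\in I_j$ and $j_r(s)=j$ for some $j\equiv r\pmod 3$. By the second and \eqref{eq:flag}, $g_c=\langle G\rangle$ for $G=\{i:h_{Q_c}(e_i)=0\}$. Every $i\notin G$ has $e_i>1-\frac1{4d+2}$. If there were $2d+1$ such indices, we would have $\bar e>2d+\frac12$. Hence $|G|\ge d$. Every $i\in G$ has $e_i<1$. By Lemma \ref{lem:gate}, $T_{c,r}=\code(j,G,Y)$, where $Y_{l,p}=\zeta_{i,q}(u_{i,p})$ and $i$ is the $l$-th smallest element of $G$. By \eqref{eq:round}, $\|Y-KA_GX\|_\infty\le2$, which implies \eqref{eq:accurate}. This proves the first property.

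Now fix $j\in[n]$. We have $s_0=0$, and $s_n\ge n$ by \eqref{eq:budget}. Let $q$ be the first index with $s_q\ge j$. Then
\[
0<s_q-s_{q-1}=2-\bar e_q/d\le2 .
\]
Thus $\bar e_q<2d$ and $s_q\in[j,j+2]$, so $\pi_r(s_q)=1$ for $r\equiv j\pmod 3$. One of the $m+1$ intervals $Q_c$ contains none of the $m$ numbers $e_{i,q}$. For this $c$ we have $\mu_c=0$, and hence $w_{c,r}=1$.
\end{proof}

Next we return the computed values to their positions. In sums over $c$, a term with $w_{c,r}=0$ is understood to be zero, whatever $T_{c,r}$ is.

\begin{lemma}\label{lem:deliver}
Let $R\in\mathbb{N}$ and $\Delta,\xi>0$. Let $V$ map codes to $[-R,R]^d$, with $\|\Delta V(T)-F(X)_{:,j}\|_\infty\le\xi$ whenever $T$ is an accurate $j$-code for $X$. Suppose that the layers of Proposition \ref{prop:encode} are followed by further local layers, the last of which has $s$ among its inputs and outputs
\begin{equation}\label{eq:channels}
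y_r=\sum_cw_{c,r}V(T_{c,r}),\qquad z_r=\sum_cw_{c,r},\qquad r\in\{0,1,2\}.
\end{equation}
Then a round with $(d+1)n$ labelled intervals and an unshared layer of size $4dnR$ produce an output $\Phi$ with $\|\Phi(X)-F(X)\|_\infty\le\xi+\Delta$ on $\Omega$.
\end{lemma}

\begin{proof}
Use the coordinates of $y_r$ and $z_r$ as channels, with the functional $s$ and the intervals $I_j$, $j\equiv r\pmod 3$, labelled $j$. This is allowed by the first property in Proposition \ref{prop:encode}. There are $3(d+1)$ channels and $6(d+1)\le15d$ reads. By subtracting the two reads of each channel and summing over $r$, token $j$ obtains the sums $y$ and $z$ of all $y_r$ and $z_r$ with address $j$. By the second property, $z\ge1$. By the first, $y/z$ is a convex combination of values of $V$ at accurate $j$-codes. Therefore $\|\Delta y/z-F(X)_{:,j}\|_\infty\le\xi$.

It remains to divide. For a coordinate $y'$ of $y$, the last layer outputs $\Delta$ times
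\[
-R+\sum_{x=-R}^{R-1}\bigl(\sigma_R[y'-xz]-\sigma_R[y'-xz-1]\bigr).
\]
Each summand lies in $[0,1]$. It is $0$ if $x\ge y'/z$, and, because $z\ge1$, it is $1$ if $x\le y'/z-1$. So the displayed number lies between $\lfloor y'/z\rfloor$ and $\lceil y'/z\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By scaling $E_{out}$ we may assume $K_\cH=1$. Let $K$ be the power of two with $K\le\varepsilon^{-1/\gamma}<2K$. Then $K\ge2$, $K^{-\gamma}\le2\varepsilon$ and $\log_2K\ge\frac12\log_2(1/\varepsilon)$.

\textbf{Step 1:} We define the table. Let $\Delta=(\kappa/K)^\gamma$, and let $\Pi$ be the nearest-point projection onto $\Omega$, which is $1$-Lipschitz. For $T=\code(j,G,Y)$ with $|G|\ge d$, put
\[
V(T)=\bigl\lfloor\Delta^{-1}F\bigl(\Pi(A_G^{-1}Y/K)\bigr)_{:,j}\bigr\rfloor\in\Z^d\cap[-K,K]^d,
\]
with the floor taken entrywise. If $|G|<d$, put $V(T)=0$. By \eqref{eq:accurate}, the hypothesis on $V$ in Lemma \ref{lem:deliver} holds with $R=K$ and $\xi=(2\kappa\sqrt{dn}/K)^\gamma+\Delta$. Changing one entry of $Y$ by $1$ changes each entry of $V$ by at most $1$.

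\textbf{Step 2:} We compress the table. Let $\ell$ be the largest power of two not exceeding $\max\{1,\frac n4\log_2K\}$. Then $\ell$ divides $K^{dn}$ and $\ell\ge\frac n8\log_2K$. Write $T=\ell T'+T''$ with $0\le T''<\ell$. The number of blocks $T'$ is
\[
N_1=n2^mK^{dn}/\ell\le8\cdot2^mK^{dn}/\log_2K .
\]
Within a block, $j$ and $G$ are fixed. Since $K$ and $\ell$ are powers of two, $Y$ runs through a translate of a fixed box of $\ell$ points in $\Z^{d\times n}$, in an order independent of $T'$. Fix a spanning tree of this box whose edges join neighbouring lattice points. The \emph{pattern}
\[
T''\mapsto V(\ell T'+T'')-V(\ell T')
\]
is determined by its increments along the $\ell-1$ edges, and these lie in $\{-1,0,1\}^d$. So at most $3^{d(\ell-1)}$ patterns occur. Number them from $0$, and let $\iota(T')$ be the number of the pattern of block $T'$. Put $T^*=\ell\,\iota(T')+T''$. Then
\[
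V(T)=V_1(T')+V_2(T^*)
\]
for tables $V_1$ and $V_2$ of lengths $N_1$ and $N_2\le\ell3^{d(\ell-1)}$. If $\ell=1$, then $N_2=1$. Otherwise $N_2\le4^{d\ell}\le K^{dn/2}$. In both cases $N_2\le K^{dn}/\log_2K$.

\textbf{Step 3:} We complete the protocol. The numbers $T'$ and $T^*-T$ are constant on each block. They are therefore given by a piecewise linear function of $T$ with at most $2N_1$ breakpoints. Layer $4$ applies it to every $T_{c,r}$ and outputs $s$ and the triples $(w_{c,r},T'_{c,r},T^*_{c,r})$. This state has dimension $27d+10\le60d$. Layer $5$ outputs $z_r$ and
\[
y_r=\sum_c\bigl(\Gamma_{V_1}(T'_{c,r},w_{c,r})+\Gamma_{V_2}(T^*_{c,r},w_{c,r})\bigr),
\]
which agrees with \eqref{eq:channels} by Lemma \ref{lem:gate}. Both layers are shared. Lemma \ref{lem:deliver} supplies the second round and layer $6$.

The size of the protocol is at most $C(d)(n^2K+N_1+N_2)$. Since $n^2K^{1-n}\log_2K\le n^22^{2-n}\le5$, this is at most
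\[
C'(d)\frac{K^{dn}}{\log_2K}\le2C'(d)\frac{\varepsilon^{-dn/\gamma}}{\log_2(1/\varepsilon)} .
\]
Proposition \ref{prop:sim} with $\delta=K^{-\gamma}$ gives a network of the stated size. Each entry of its error is at most $\xi+\Delta+\delta\le5\kappa\sqrt{dn}\,K^{-\gamma}$. Hence $\|\cN-F\|_{L^\infty(\Omega)}\le10\kappa dn\varepsilon$. The bound for $p<\infty$ follows because $\Omega$ has volume one.

For fixed $d$ and $n$, all weights and interval endpoints of the protocol are polynomially bounded in $K$. The gaps between labelled intervals are bounded below independently of $K$. The assertion for $S=2$ thus follows from Proposition \ref{prop:sim}.
\end{proof}

We now recall two classical facts. By Whitney's extension theorem \cite[Chapter VI]{stein}, a function in $\cH^\gamma(\Omega,1)$ extends to $\R^{d\times n}$ with H\"older norm bounded in terms of $dn$ and $\gamma$. By \cite{kt}, the least cardinality $\mathsf{N}(\delta)$ of a $\delta$-net of the scalar class $\cH^\gamma(\Omega,1)$ in $L^\infty(\Omega)$ satisfies
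\begin{equation}\label{eq:entropy}
c_1\delta^{-dn/\gamma}\le\log\mathsf{N}(\delta)\le c_2\delta^{-dn/\gamma},
\end{equation}
where $c_1,c_2>0$ depend on $dn$ and $\gamma$. The upper bound holds for $\delta\le1$, and the lower bound for all sufficiently small $\delta$.

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Assume $K_\cH=1$ and extend $F$ to $\R^{d\times n}$. Put $N=dn$ and $k=\lceil\gamma\rceil-1\ge1$. We use integers $A,J\ge1$, chosen below, where $A$ does not depend on $\varepsilon$. Constants implied by $\lesssim$ and $O(\cdot)$ may depend on $d,n,\gamma,A$. We may assume that $J$ exceeds any such constant, since for $\varepsilon$ bounded below the zero network suffices. Let
\[
\Lambda=\lceil\gamma J\rceil,\qquad K=2^\Lambda,\qquad\Delta=2^{-\gamma J}.
\]
A code $T=\code(j,G,Y)$ consists of a leading part, which determines $(j,G)$, followed by the $N\Lambda$ binary digits of the entries of $Z=Y/K\in[0,1)^{d\times n}$. For $|G|\ge d$, put $f(Z)=F(A_G^{-1}Z)_{:,j}$, and otherwise put $f=0$. The entries of $f$ have H\"older norm $O(1)$. If $T$ is an accurate $j$-code for $X$, then $\|f(Z)-F(X)_{:,j}\|_\infty\lesssim\Delta$. All tables below may depend on $(j,G)$, which multiplies their lengths by $n2^m=O(1)$.

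\textbf{Step 1:} We decompose $f$ by scales. For $0\le i\le J$, let $P_i$ be the function that equals, on each half-open dyadic cube of side $2^{i-J}$, the Taylor polynomial of $f$ of degree $k$ at the lower corner. On each such cube,
\begin{equation}\label{eq:taylor}
\|f-P_i\|_\infty\lesssim2^{\gamma i}\Delta,\qquad\|\nabla(f-P_i)\|_\infty\lesssim2^{(\gamma-1)(i-J)} .
\end{equation}
Let $Z^{(i)}$ be obtained by keeping the first $J+\lceil(\gamma-1)i\rceil$ binary digits of each entry of $Z$. It lies in the same dyadic cube of side $2^{-J}$ as $Z$, and $Z^{(J)}=Z$. By \eqref{eq:taylor}, replacing $Z$ by $Z^{(i)}$ changes $f-P_i$ by $O(\Delta)$, and the same holds for $P_{i'}-P_i$ when $i'\le i$.

Put $i_a=\lceil J/2^a\rceil$ for $0\le a\le A$. Let $f_1=P_{i_1}$, and $f_a=P_{i_a}-P_{i_{a-1}}$ for $2\le a\le A$. Then
\begin{equation}\label{eq:scales}
f(Z)=\sum_{a=1}^Af_a\bigl(Z^{(i_{a-1})}\bigr)+(f-P_{i_A})\bigl(Z^{(i_A)}\bigr)+O(\Delta).
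\end{equation}

\textbf{Step 2:} We write each term of the sum as a bounded number of tables. Fix the first $J-i_a$ digits of every entry of $Z$. Then $f_a(Z^{(i_{a-1})})$ is a polynomial of degree at most $k$ in the other retained digits. Since $i_{a-1}\le2i_a$, these occupy at most $(2k+1)i_a$ digit positions. Split the positions into at most $2k(2k+1)$ groups, each with at most $\lceil i_a/(2k)\rceil$ positions. Every monomial involves at most $k$ groups.

Collecting monomials, we find that $f_a(Z^{(i_{a-1})})$ is a sum of at most $\binom{2k(2k+1)}{k}$ functions, each depending on a fixed set of at most
\[
J-i_a+k\lceil i_a/(2k)\rceil\le J-i_a/2+k
\]
digits of every entry. Each of them is a table of length $\lesssim2^{NJ(1-2^{-A-1})}\lesssim2^{NJ}/J$.

\textbf{Step 3:} For the first case of the theorem we must also represent the remainder. Take
\[
A=\bigl\lceil\log_2\bigl(8\gamma d(2N)^k/N\bigr)\bigr\rceil,\qquad i=i_A .
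\]
Let $0\le i_*\le i$, and rescale a dyadic cube of side $2^{i_*-J}$ to the unit cube. There $(f-P_i)/\Delta$ is the sum of $(P_{i_*}-P_i)/\Delta$ and $(f-P_{i_*})/\Delta$. By \eqref{eq:taylor}, the first is a polynomial map with at most $d(2N)^k$ coefficients, each of size $O(2^{\gamma i})$. By Taylor's theorem, the second has H\"older norm $O(2^{\gamma i_*})$. Round the coefficients of the first to integers, and apply the upper bound in \eqref{eq:entropy} to the second. This gives a family $\mathcal{G}$, the same for all cubes, that approximates the rescaled $(f-P_i)/\Delta$ to within $O(1)$, with
\[
\log_2|\mathcal{G}|\le d(2N)^k\gamma i+C_02^{Ni_*}+O(1),\qquad C_0=C_0(d,n,\gamma).
\]
Let $i_*$ be the largest integer with $C_02^{Ni_*}\le NJ/4$. For large $J$ we have $0\le i_*\le i$.

One table, of length $\lesssim2^{N(J-i_*)}\lesssim2^{NJ}/J$, assigns to each cube the number of its approximant in $\mathcal{G}$. The position of $Z^{(i)}$ within its cube is given by at most $N(\gamma i+1)$ digits. By the choice of $A$ and $i_*$, the number of the approximant and the position together take at most
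\[
NJ/8+NJ/4+NJ/8+O(1)=NJ/2+O(1)
\]
bits. A second table, of length $\lesssim2^{NJ/2}$, maps this pair to the value of the approximant. It returns $(f-P_i)(Z^{(i)})/\Delta+O(1)$.

\textbf{Step 4:} We evaluate the tables one after another. Each pair $(w_{c,r},T_{c,r})$ receives two more coordinates, a remainder and an index. Each token also keeps $s$ and running sums $y_0,y_1,y_2\in\R^d$. The state has dimension $39d+13\le60d$.

Let $\omega(T)$ be the sum of a function of $(j,G)$ and a linear form in the digits of $Z$. We claim that $2\lceil\gamma\rceil+2$ shared layers of size $\lesssim2^{NJ/2}$ add $\omega(T)$ to the index whenever $T$ is a code. Cut $T$ into its leading part and at most $2\lceil\gamma\rceil$ further pieces of at most $\lceil NJ/2\rceil$ bits. The first layer copies $T$ to the remainder. Suppose that the remainder is $x2^b+x'$, where $x$ is its leading piece and $x'\in\{0,\dots,2^b-1\}$. Any function of $x$ is a piecewise linear function of the remainder, constant on each interval $[x2^b,(x+1)2^b-1]$. So one layer subtracts $x2^b$ from the remainder and adds the contribution of $x$ to the index. Repeating this for each piece proves the claim.

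The index of each table in Step 2, and of the first table in Step 3, has the form $\omega(T)$. For a table of Step 2, divided by $\Delta$, we compute the index. One more layer then adds $w_{c,r}$ times the table entry to $y_r$, by Lemma \ref{lem:gate}, and resets the index. For Step 3, we compute the first index and replace it, in one layer, by the number of the approximant times a suitable power of two. We then append the position digits using the claim, and apply Lemma \ref{lem:gate} to the second table. Pairs with $w_{c,r}=0$ contribute nothing. A final shared layer outputs \eqref{eq:channels}, with $V$ the sum of the evaluated tables.

Lemma \ref{lem:deliver} applies with $R\lesssim2^{\gamma J}$. Since $\gamma<N$, both $R$ and $K$ are $O(2^{NJ}/J)$. We obtain a protocol of size $O(2^{NJ}/J)$ whose length is at most $A$ times a constant depending only on $\gamma$. Apply Proposition \ref{prop:sim} with $\delta=\Delta$.

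\textbf{Step 5:} We choose $J$. In the first case, \eqref{eq:scales} gives $\Delta V(T)=f(Z)+O(\Delta)$, so the error is $O(\Delta)$. Take $J=\lceil\gamma^{-1}\log_2(1/\varepsilon)\rceil$. The number $A$ of Step 3 is at most $\log(2dn^{k-1})$ times a constant depending only on $\gamma$.

In the second case, omit Step 3 and take $A=\lceil\log_2(2/\eta)\rceil$, so that $1-2^{-A}\ge1/(1+\eta)$. By \eqref{eq:taylor} and \eqref{eq:scales}, the error is $\lesssim2^{\gamma i_A}\Delta\lesssim2^{-\gamma J/(1+\eta)}$. Take $J=\lceil(1+\eta)\gamma^{-1}\log_2(1/\varepsilon)\rceil$.

In both cases the weights of the protocol are polynomially bounded in $2^J$, which gives the assertion for $S=2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We use the Borsuk--Ulam theorem \cite{matousek}: a continuous map from the boundary of a Euclidean ball or a cube in $\R^M$ to $\R^{M'}$, with $M'<M$, takes the same value at two points that are symmetric about the centre.

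\begin{proof}[Proof of Theorem \ref{thm:lower}]
For each inequality in the first two parts, we give a polynomial target that cannot be approximated with error below $1/2$ if the inequality fails. A positive multiple of this target lies in $\cH^\gamma(\Omega,1)$, and the arguments are unchanged by scaling. This determines an admissible $\varepsilon_0$.

\textbf{Part 1:} If $D<d$, some unit vector $v$ is orthogonal to the range of $E_{out}$. There is $x\in[0,1]^d$ with $|v^\top x|\ge1/2$. So the error for $F(X)=X$ is at least $1/2$.

Suppose that $L_{att}HS<d$. Fix all tokens but the second, and let $X_{:,2}$ range over the sphere inscribed in $[0,1]^d$. The column $\cN(X)_{:,1}$ is determined by the outputs at token $1$ of the heads of the active layers. These are at most $L_{att}HS$ continuous real functions of $X_{:,2}$. They agree at two antipodal points, whose distance is $1$. So the error is at least $1/2$ for a target with $F(X)_{:,1}=X_{:,2}$.

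\textbf{Part 2:} Let $M=d(n-2)$ and suppose that $H(S+1)<M$. Fix $X_{:,1}=0$. All layers other than the active one act on each token separately, so the queries of token $1$ are fixed. At token $1$, the $S$ numerators and the denominator of each head are sums over $p$ of continuous functions of $X_{:,p}$. Therefore
\[
\cN(X)_{:,1}=\Psi\bigl(\phi(X_{:,2})+\phi'(z)\bigr),\qquad z=(X_{:,3},\dots,X_{:,n})\in[0,1]^M,
\]
for some function $\Psi$ and continuous maps $\phi,\phi'$ into $\R^{H(S+1)}$. There are antipodal points $z,z'$ on the boundary of $[0,1]^M$ with $\phi'(z)=\phi'(z')$. They satisfy $|z_l-z'_l|=1$ for some $l$.

Let $p_1,\dots,p_M$ be the Lagrange basis polynomials for the nodes $1/M,2/M,\dots,1$. Take $F_{1,1}(X)=\sum_{l'=1}^Mp_{l'}(X_{1,2})z_{l'}$, with all other entries zero. Fix $X_{:,2}$ with $X_{1,2}=l/M$. Replacing $z$ by $z'$ changes $F_{1,1}$ by $1$ in absolute value and leaves $\cN(X)_{:,1}$ unchanged. The error is thus at least $1/2$.

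\textbf{Part 3:} Here implied constants may depend on $d,n,\gamma,a,D,H,S,L$, and we may assume $a\ge1$. A network has $O(W)$ parameters, each in $[-\varepsilon^{-a},\varepsilon^{-a}]$. The softmax is bounded and Lipschitz. By induction over the layers, the hidden states and their Lipschitz constants with respect to the parameters are at most $(W/\varepsilon)^{O(1)}$, uniformly on $\Omega$. Rounding the parameters gives an $\varepsilon$-net of $\mathcal{C}$ whose cardinality has logarithm $O(W\log(W/\varepsilon))$. The $(1,1)$ entries of its members form a $2\varepsilon$-net of the scalar class $\cH^\gamma(\Omega,1)$. For $\varepsilon_0$ small enough, \eqref{eq:entropy} gives
\[
W\log(W/\varepsilon)\gtrsim\varepsilon^{-dn/\gamma}.
\]
If $W\ge\varepsilon^{-dn/\gamma}$, there is nothing to prove. Otherwise $\log(W/\varepsilon)\lesssim\log(1/\varepsilon)$, and the claim follows.
\end{proof}

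\end{document}
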